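\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\T{\mathbb T}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\cZ{\mathcal Z}
\def\cL{\mathcal L}
\def\cS{\mathcal S}
\def\cE{\mathcal E}
\def\cir{\mathrm{cir}}

\title{Large deviations of the density of particles in $\beta$-ensembles:\\
an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the large deviation principle of Dal Borgo,
Hovhannisyan and Rouault for the log-density of a $\beta$-ensemble. It applies
to every fixed $\beta>0$ and every continuous confining potential whose
equilibrium density is H\"older continuous on the real line. This includes the
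real analytic confining potentials, with any number of cuts. The required
expansion of the partition function is proved here, by Lagrange interpolation
and one change of variables. We also give a short proof of their mod-Gaussian
convergence in the Hermite, Laguerre and circular cases.
\end{abstract}

\section{Introduction}

Let $\beta>0$, put $\beta'=\beta/2$, and let $n$ particles on $\R$ have the
joint density
\begin{equation}\label{density}
{\bf P}^V_{n,\beta}(x)=\frac{W_n^V(x)}{\cZ_n^V(\beta)},\qquad
W_n^V(x)=\prod_{i<j}|x_i-x_j|^\beta\prod_{j=1}^n e^{-\beta' nV(x_j)},
\end{equation}
where the partition function $\cZ_n^V(\beta)$ is the integral of $W_n^V$. The
potential $V:\R\to(-\infty,+\infty]$ is continuous and not identically
infinite. It is confining in the sense that, for some $\varepsilon>0$,
\begin{equation}\label{confin}
V(t)\ge 2(1+\varepsilon)\log(1+|t|)\qquad\text{for large }|t|.
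\end{equation}
Thus $\cZ_n^V(\beta)$ is finite for large $n$. The random variable of interest
is the log-density of the sample, $\cL^V_{n,\beta}=\log{\bf P}^V_{n,\beta}(x)$.

For generic analytic $V$, Bufetov et al.\ \cite{BMSS} showed that
$n^{-1}\cL^V_{n,\beta}$ tends to a constant and has Gaussian fluctuations.
Popescu \cite{Pop} had studied the energy for quadratic $V$, including its
large deviations. Dal Borgo, Hovhannisyan and Rouault \cite[Theorem 5.1]{DHR}
obtained the large deviation principle (LDP) for $n^{-1}\cL^V_{n,\beta}$ with a
general regular analytic potential. These results rest on the formula
\begin{equation}\label{laplace}
\log\E\,e^{t\cL^V_{n,\beta}}=\log\cZ_n^V((1+t)\beta)-(1+t)\log\cZ_n^V(\beta),
\qquad t>-1.
\end{equation}
The difficulty of the LDP is therefore to find $\log\cZ_n^V$ up to $o(n)$. In
\cite{DHR} this is imported from Lebl\'e and Serfaty \cite{LS}, who deduce it
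from an LDP for empirical fields, using renormalized energy and screening. The
other known route, due to Shcherbina \cite{Sh13} and to Borot and Guionnet
\cite{BG}, uses loop equations and a sum over the numbers of particles in the
cuts. Both routes give much more than the LDP for $\cL^V_{n,\beta}$ requires.

Our aim is a direct proof that uses neither. It has two steps.
\begin{enumerate}
\item Up to an error $O(\log^2n)$, every interval contains the number of
particles predicted by the equilibrium measure. This comes from moving one
particle to a quantile of that measure, and from the argument principle.
\item The distribution function of the equilibrium measure maps the particles
to the unit circle. By the first step, the image of the ensemble has the
weight of the circular ensemble, up to an explicit constant and a factor
$e^{o(n)}$, on a set that carries most of the mass of both.
\end{enumerate}
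The number of cuts plays no role, and the edges need no separate treatment.
The outside results used for the LDP are Frostman's conditions, Dyson's
circular integral and Stirling's formula.

Section \ref{examples} lists the examples and their partition functions, and
Section \ref{defs} fixes the terminology. Section \ref{results} states the
results and gives the origin of the ideas. The proofs are in Section
\ref{proofs}. An appendix records what we need about the Gamma function.

\section{Basic examples and Selberg formulas}\label{examples}

\subsection{Real line}
The Hermite ensemble has potential $H(t)=t^2/2$ and equilibrium density
$\sqrt{4-t^2}/(2\pi)$ on $[-2,2]$.

The Laguerre ensemble with parameter $\theta\ge1$ has potential
$L(t)=\theta t-(\theta-1)\log t$ on $(0,\infty)$, and $L=+\infty$ elsewhere.
Its equilibrium density is $\theta\sqrt{(c_+-t)(t-c_-)}/(2\pi t)$ on
$(c_-,c_+)$, where $c_\pm=(1\pm\sqrt\theta)^2/\theta$.

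The following forms of Selberg's integral \cite[Chapter 4]{F} are used only
for mod-Gaussian convergence:
\begin{align}
\cZ_n^H(2b)&=(2\pi)^{n/2}(nb)^{-n(b(n-1)+1)/2}
 \prod_{j=1}^n\frac{\Gamma(1+bj)}{\Gamma(1+b)},\label{ZH}\\
\cZ_n^L(2b)&=(n\theta b)^{-n(b(\theta n-1)+1)}
 \prod_{j=1}^n\frac{\Gamma(1+bj)\,\Gamma(1+b((\theta-1)n+j-1))}{\Gamma(1+b)}.
 \label{ZL}
\end{align}

\subsection{Unit circle}
The circular ensemble, denoted by $\cir$, is \eqref{density} with $V=0$ and
with $\R$ replaced by the unit circle $\T$, equipped with arclength. Its
equilibrium measure is the uniform probability $\omega$, of density
$1/(2\pi)$. Dyson's integral \cite[Proposition 2.8.7]{F} is
\begin{equation}\label{ZC}
\cZ_n^{\cir}(2b)=(2\pi)^n\,\frac{\Gamma(1+bn)}{\Gamma(1+b)^n}.
\end{equation}
The three formulas extend analytically to $\Re b>0$.

\section{Large deviations and mod-Gaussian convergence}\label{defs}

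Real random variables $X_n$ satisfy the LDP at scale $n$ with good rate
function $\mathcal I:\R\to[0,\infty]$ if $\mathcal I$ has compact sublevel sets
and, for every Borel set $B$,
\[
-\inf_{\operatorname{int}B}\mathcal I\le\liminf\tfrac1n\log\P(X_n\in B)
\le\limsup\tfrac1n\log\P(X_n\in B)\le-\inf_{\operatorname{clo}B}\mathcal I .
\]
They converge mod-Gaussian on a strip, with parameters $t_n\to\infty$ and
limiting function $\psi$, if $e^{-t_nz^2/2}\,\E e^{zX_n}\to\psi(z)$ locally
uniformly on the strip, where $\psi$ is analytic and has no real zero there.
See \cite{DZ} and \cite{FMN} for the two notions.

\section{The eigenvalue density of beta ensembles}\label{results}

\subsection{Notations and previous results}

We use the following classical facts \cite[Theorem I.1.3]{ST}. The functional
\[
\cE_V(\mu)=\int V\,d\mu-\iint\log|t-u|\,d\mu(t)\,d\mu(u)
\]
has a unique minimizer $\mu=\mu_V$ among probability measures, and its support
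$S$ is compact. Put $U(t)=\int\log|t-u|\,d\mu(u)$. For some constant $c_V$, the
function $\zeta=V/2-U-c_V$ is nonnegative outside a set of zero capacity and
nonpositive on $S$. Our only further hypothesis is:
\begin{itemize}
\item[(A)] $\mu_V$ has a density $\rho$ that is H\"older continuous on $\R$,
with exponent $\alpha\in(0,1]$.
\end{itemize}
Under (A), $U$ is continuous and bounded below. Hence
\begin{equation}\label{frostman}
\zeta\ge0\ \text{ on }\R,\qquad\zeta=0\ \text{ on }S,\qquad
\cE_V(\mu)=2c_V+\int U\,d\mu .
\end{equation}

If $V$ is real analytic, then $S$ is a finite union of intervals, and on each
of them $\rho$ is an analytic function times the square root of a polynomial
vanishing at the endpoints (see \cite{DKM} and \cite[Section 5.1]{DHR}). So (A)
holds with $\alpha=1/2$ for all the potentials of \cite[Theorem 5.1]{DHR}. The
other two hypotheses made there, off-criticality and $\zeta>0$ outside $S$,
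will not be needed. The Laguerre potential with $\theta>1$ also satisfies (A).

As in \cite{DHR}, we write $\ell=\log\Gamma$ and
\begin{gather*}
\cS(V)=\int\rho\log\rho,\qquad \Delta_{H,V}=\cS(H)-\cS(V),\\
f_0(\beta)=\log2\pi-\ell(1+\beta')+\beta'\log\beta'-\tfrac12(1+\beta').
\end{gather*}
Clearly $\cS(\cir)=-\log2\pi$. The substitution $t=2\cos\phi$ and the series
$\log(2\sin\phi)=-\sum_{k\ge1}\cos(2k\phi)/k$ give
\begin{equation}\label{SH}
\cS(H)=-\log2\pi+\frac1\pi\int_0^\pi(1-\cos2\phi)\log(2\sin\phi)\,d\phi
=\frac12-\log2\pi .
\end{equation}

\subsection{Limiting results}

For $t>-1$, set
\begin{align*}
\Lambda_{\beta,H}(t)&=f_0((1+t)\beta)-(1+t)f_0(\beta),&
\Lambda^*_{\beta,H}(x)&=\sup_{t>-1}\big(tx-\Lambda_{\beta,H}(t)\big),\\
E^H_\beta&=\log2\pi-\tfrac12-\beta'+\beta'\ell'(1+\beta')-\ell(1+\beta'),&
E^V_\beta&=E^H_\beta+\Delta_{H,V}.
\end{align*}
Our main statement contains both parts of \cite[Theorem 5.1]{DHR}, the first
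part being the case $V=H$.

\begin{thm}[LDP]\label{LDP}
Fix $\beta>0$, and let $V$ be a continuous potential satisfying \eqref{confin}
and {\rm(A)}. Then $n^{-1}\cL^V_{n,\beta}$ satisfies the LDP at scale $n$ with
good rate function $x\mapsto\Lambda^*_{\beta,H}(x+\Delta_{H,V})$, and it
converges in probability to $-E^V_\beta$. The same holds for the circular
ensemble, with $\Delta_{H,\cir}=1/2$.
\end{thm}

We deduce it from the next result. With an error $o(n)$ and under other
regularity hypotheses, this is the expansion of \cite{LS}, with its constant
identified. For regular analytic potentials, \cite{Sh13,BG} go much further.

\begin{proposition}\label{free}
For fixed $\beta>0$ and continuous $V$ satisfying \eqref{confin} and {\rm(A)},
\[
\log\frac{\cZ_n^V(\beta)}{\cZ_n^{\cir}(\beta)}
=-\beta'n^2\cE_V(\mu)+(\beta'-1)\,n\,\big(\cS(V)+\log2\pi\big)
+O\big(n^{2/(2+\alpha)}\log^5n\big).
\]
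\end{proposition}

For completeness we also reprove the mod-Gaussian statements of
\cite[Theorems 5.4, 5.6 and 5.8]{DHR}. We do not address their conjecture that
these extend to general potentials.

\begin{thm}[Mod-Gaussian convergence]\label{modG}
Fix $\beta>0$, and let $V$ be $H$, $L$ (with any $\theta\ge1$) or $\cir$. Then
$n^{-1/3}(\cL^V_{n,\beta}+nE^V_\beta)$ converges mod-Gaussian on
$\{\Re z>-1\}$, with parameters $n^{1/3}\sigma_\beta^2$ and limiting function
$e^{-A_\beta z^3/6}$, where
\[
\sigma^2_\beta=\beta'-\beta'^2\ell''(1+\beta'),\qquad
A_\beta=\beta'+\beta'^3\ell'''(1+\beta').
\]
\end{thm}

Several ingredients of the proofs have earlier sources. The identity
\eqref{move} for random Lagrange polynomials is Ameur's \cite[Lemma 2]{Am}; he
traces the idea to \cite{CMMO}. Ameur, Marceca and Romero \cite{AMR} used such
polynomials, with sampling theory, to bound the discrepancy of the Hermite
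ensemble when $\beta\gtrsim\log n$. Deterministic bounds on the discrepancy of
the simple zeros of a polynomial, from its size and that of its derivative,
are due to Blatt \cite{Bl} and Totik \cite{To}, and Proposition \ref{rigid} is
in their spirit. For regular one-cut potentials, sharper rigidity is known
through loop equations \cite{BMP}. Comparing two ensembles by a map between
their equilibrium measures is Shcherbina's method \cite{Sh14}; see also
\cite{BFG}. Expanding the energy around $\mu$ is standard, as in \cite{LS}.
What we add is the use of randomly shifted quantiles together with identity
\eqref{joukowski}, and the direct comparison with the circle.

\section{Proofs of the results of Section \ref{results}}\label{proofs}

Throughout, $n$ is large. The constants $C,c>0$, and those implied by
$O(\cdot)$, depend only on $V$ and $\beta$ and may change from line to line.

\subsection{Preliminaries: counting the particles}

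We treat the line and the circle together, and write $X$ for either. On the
line, $U(t)\le\log(1+|t|)+C$. So we can fix an interval $I=[-a,a]\supset S$,
with $a\ge1$, such that
\begin{equation}\label{tail}
\zeta(t)\ge\tfrac\varepsilon2\log(1+|t|)\qquad(t\notin I).
\end{equation}
On the circle we put $I=\T$, $\mu=\omega$ and $\zeta=0$, and ``interval'' means
arc. To a configuration $x$ we attach the signed measure
\[
\nu=\sum_{j=1}^n\delta_{x_j}-n\mu .
\]

\begin{proposition}\label{rigid}
Consider the circular ensemble, or an ensemble on $\R$ satisfying
\eqref{confin} and {\rm(A)}. With probability $1-O(1/n)$, all particles lie in
$I$, and $|\nu(J)|\le C\log^2n$ for every interval $J$.
\end{proposition}

\begin{proof}
Let $w=e^{-nV/2}$. For distinct points $x_1,\dots,x_n$ at which $w>0$, the
weighted Lagrange polynomials are
\[
q_j^x(t)=\frac{w(t)}{w(x_j)}\prod_{i\ne j}\frac{t-x_i}{x_j-x_i}.
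\]
Let $s$ be uniform on $(0,1)$ and independent of the sample $x$. Define the
nodes
\[
y_k=Q\Big(\frac{k-s}n\Big),\qquad 1\le k\le n,
\]
where $Q$ is the quantile function of $\mu$ on the line, and
$Q(u)=e^{2\pi iu}$ on the circle. The nodes lie in the support of $\mu$, and
each has a density bounded by $n\|\rho\|_\infty$. Every interval $J$ contains
$n\mu(J)+O(1)$ of them.

\medskip\noindent\emph{Step 1: the nodes.} We claim that, for all $s$ and $k$,
\begin{equation}\label{nodes}
|q_k^y(t)|\le n^Ce^{-n\zeta(t)}\qquad(t\in X).
\end{equation}
On the circle this is clear, since $q_k^y(t)=\frac1n\sum_{i=0}^{n-1}(t/y_k)^i$.

On the line, the nodes are at least $\eta=1/(n\|\rho\|_\infty)$ apart. The
measure $\sum_{i\ne k}\delta_{y_i}-(n-1)\mu$ lives on $I$, has mass zero, and
has a distribution function bounded by $2$. For every $t\in\R$, the function
$u\mapsto\log\max(|t-u|,\eta)$ has variation at most $2\log(1+2a/\eta)$ on $I$.
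Its $\mu$-integral differs from $U(t)$ by at most $2\eta\|\rho\|_\infty=2/n$.
Integration by parts therefore gives
\[
\sum_{i\ne k}\log\max(|t-y_i|,\eta)=(n-1)U(t)+O(\log n),
\]
uniformly in $t$. At $t=y_k$ the truncation at $\eta$ has no effect. As
$\zeta(y_k)=0$, we obtain
\[
\log|q^y_k(t)|\le-n\zeta(t)+U(y_k)-U(t)+C\log n .
\]
This proves \eqref{nodes}, because $U$ is bounded below on $\R$ and bounded on
$S$.

\medskip\noindent\emph{Step 2: moving one particle.} By \eqref{density},
\begin{equation}\label{move}
|q_j^x(t)|^\beta\,{\bf P}^V_{n,\beta}(x)
={\bf P}^V_{n,\beta}(x_1,\dots,x_{j-1},t,x_{j+1},\dots,x_n).
\end{equation}
The right side has integral $1$ in the variables $t$ and $(x_i)_{i\ne j}$. Put
\[
M_{jk}=q_j^x(y_k)\,q_k^y(x_j).
\]
Apply \eqref{nodes} to the second factor, bound the density of $y_k$ by
$n\|\rho\|_\infty$, and use \eqref{move}. For every Borel set $B\subset X$ we
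get
\begin{equation}\label{moment}
\E\big[|M_{jk}|^\beta\,\mathbf 1_B(x_j)\big]\le n^C\int_Be^{-\beta n\zeta(t)}\,dt .
\end{equation}

Interpolation at the nodes gives $q_j^x=\sum_kq_j^x(y_k)\,q_k^y$. Evaluating at
$x_j$, we find $\sum_kM_{jk}=1$, so $\max_k|M_{jk}|\ge1/n$. Thus \eqref{moment}
with $B=X\setminus I$, together with \eqref{tail}, shows that
$\P(x_j\notin I)$ is exponentially small. Now take $B=X$, and use Markov's
inequality and a union bound. With probability $1-O(1/n)$,
\begin{equation}\label{good}
x\in I^n\qquad\text{and}\qquad\max_{j,k}|M_{jk}|\le n^C .
\end{equation}
From now on we assume \eqref{good}, and that the $2n$ points $x_j,y_k$ are
distinct, which holds almost surely.

\medskip\noindent\emph{Step 3: the argument principle.} Let
$p_x(z)=\prod_j(z-x_j)$, define $p_y$ likewise, and put $R=p_x/p_y$. In partial
fractions,
\[
R(z)-1=\sum_k\frac{p_x(y_k)}{p_y'(y_k)(z-y_k)},\qquad
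\frac1{R(z)}-1=\sum_j\frac{p_y(x_j)}{p_x'(x_j)(z-x_j)} .
\]
The weights cancel in $M_{jk}$, so the product of the residues at $y_k$ and at
$x_j$ is $-(x_j-y_k)^2M_{jk}$. Multiplying the two expansions gives
\begin{equation}\label{joukowski}
R(z)+\frac1{R(z)}-2=\sum_{j,k}\frac{(x_j-y_k)^2M_{jk}}{(z-x_j)(z-y_k)} .
\end{equation}

Let $d(z)$ be the distance from $z\in\mathbb C$ to the $2n$ points. We have
$\max(|R|,1/|R|)\le1+|R+1/R|$. Hence \eqref{good} and \eqref{joukowski} give
$\big|\log|R(z)|\big|\le C\log n$ whenever $d(z)\ge n^{-2}$. The gradient
estimate for the harmonic function $\log|R|$, on the disc of radius $d(z)/2$
around $z$, then yields
\[
\Big|\frac{R'(z)}{R(z)}\Big|\le\frac{C\log n}{d(z)}
\qquad\text{whenever }d(z)\ge2n^{-2}.
\]

Let $J$ be an interval of length $O(1)$ whose endpoints satisfy
$d\ge4n^{-2}$. Let $\gamma$ be the boundary of the rectangle $J+i[-1,1]$ on the
line, or of the sector $\{rz:z\in J,\ \frac12\le r\le2\}$ on the circle. On
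$\gamma$ we have $d(z)\ge\max(2n^{-2},\operatorname{dist}(z,X))$. For the
sector this follows from $|rz-u|^2=(1-r)^2+r|z-u|^2$, valid for $z,u\in\T$.
Consequently $\int_\gamma|dz|/d(z)\le C\log n$, and
\[
\big|\#\{j:x_j\in J\}-\#\{k:y_k\in J\}\big|
=\frac1{2\pi}\Big|\int_\gamma\frac{R'}R\,dz\Big|\le C\log^2n .
\]
So $|\nu(J)|\le C\log^2n$ for these intervals.

Finally, $\{t\in X:d(t)<4n^{-2}\}$ has length $O(1/n)$. Any interval
$J\subset I$ therefore satisfies $J^-\subset J\subset J^+$, where
$J^+\setminus J^-$ has length $O(1/n)$, and each of $J^\pm$ is of the above
kind, or empty, or the whole circle. Since $\rho$ is bounded,
$\nu(J^-)-C\le\nu(J)\le\nu(J^+)+C$. As $\nu$ lives on $I$, the proof is
complete.
\end{proof}

\subsection{From the line to the circle: proof of Proposition \ref{free}}

The distribution function of $\mu$ is constant outside $S$, so we perturb it
slightly. Let $\delta=n^{-4}$, and define on $I$
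\[
\rho_n=(1-2\delta)\rho+\frac\delta{2a},\qquad
F(t)=\int_{-a}^t\rho_n,\qquad T(t)=e^{2\pi iF(t)} .
\]
Since $F(a)=1-\delta$, the map $T$ is a $C^1$ diffeomorphism from $I$ onto an
arc, and $|T'|=2\pi\rho_n$. The kernel
\[
K(t,u)=\log\frac{|T(t)-T(u)|}{|t-u|},\qquad K(t,t)=\log|T'(t)|,
\]
is continuous on $I^2$.

\begin{lemma}\label{kernel}
Let $D\ge1$, and let $x\in I^n$ satisfy $|\nu(J)|\le D$ for every interval $J$.
Then
\[
\Big|\iint K\,d\nu\,d\nu\Big|+\Big|\int K(t,t)\,d\nu(t)\Big|
\le C\,n^{2/(2+\alpha)}D^2\log n .
\]
\end{lemma}

\begin{proof}
Partition $I$ into $N=\lceil n^{2/(2+\alpha)}\rceil$ consecutive intervals
$I_1,\dots,I_N$ of length $h=2a/N$. Note that $n^2h^{2+\alpha}\le C$ and
$nh^{1+\alpha}\le C$. We split both integrals into $O(N)$ pieces and bound each
piece by $CD^2\log n$.

\medskip\noindent\emph{Near the diagonal.} Let $|i-j|\le1$, $J=I_i\cup I_j$ and
$r=\sup_J\rho_n$, so that $c\delta\le r\le C$. For $t,u\in J$, the mean value
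theorem gives $K(t,u)=\log(2\pi\rho_n(\xi))+O(h^2)$ for some $\xi\in J$. The
ratio $v=\rho_n(\xi)/r$ lies in $[c\delta,1]$, and $1-v\le Ch^\alpha/r$ by (A).
On $[c\delta,1]$ we have $-\log v\le C(1-v)\log n$, by convexity. Hence
\[
|K-\log(2\pi r)|\le C\min(1,h^\alpha/r)\log n\qquad\text{on }J^2 .
\]
The total variation of $\nu$ on $J$ is at most $D+2n\mu(J)\le D+Cnhr$. Treating
the constant $\log(2\pi r)=O(\log n)$ and the remainder separately, we get
\begin{align*}
\Big|\iint_{I_i\times I_j}K\,d\nu\,d\nu\Big|
&\le C(D^2+n^2h^{2+\alpha})\log n\le CD^2\log n,\\
\Big|\int_{I_i}K(t,t)\,d\nu(t)\Big|
&\le C(D+nh^{1+\alpha})\log n\le CD\log n .
\end{align*}

\medskip\noindent\emph{Away from the diagonal.} By symmetry, it remains to
consider the rectangles $I_i\times(I_{i+2}\cup\dots\cup I_N)$. On such a
rectangle $K$ is the difference of
\[
\log\big(2\sin\pi(F(u)-F(t))\big)\qquad\text{and}\qquad\log(u-t).
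\]
Let $k(t,u)$ be either of these functions. Since $u-t\ge h$ and
$c\delta h\le F(u)-F(t)\le1-\delta$, we have $\sup|k|\le C\log n$. The functions
$\log\sin$ and $\log$ are concave and $F$ is increasing. So $k$ is unimodal in
each variable, and $\partial_1\partial_2k\ge0$. It follows that the variation
of $k$ along any side of the rectangle, and the integral of
$|\partial_1\partial_2k|$ over the rectangle, are each at most $4\sup|k|$. With
$(t_0,u_0)$ the lower left corner, write
\[
k(t,u)=k(t_0,u_0)+\int_{t_0}^t\partial_1k(\cdot,u_0)
+\int_{u_0}^u\partial_2k(t_0,\cdot)
+\int_{t_0}^t\!\int_{u_0}^u\partial_1\partial_2k .
\]
The measure $\nu\otimes\nu$ gives every rectangle a mass of modulus at most
$D^2$. By Fubini's theorem, the integral of $k$ against $\nu\otimes\nu$ over
our rectangle has modulus at most $13D^2\sup|k|\le CD^2\log n$.
\end{proof}

We next check that the perturbation is harmless. The image of $\mu$ under $T$
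has a density $\varphi$ with respect to $\omega$. It is given by
$\varphi\circ T=\rho/\rho_n$ on $I$, and it vanishes outside $T(S)$. Since
$0\le\varphi\le(1-2\delta)^{-1}$ and $\int\varphi\,d\omega=1$,
\[
\int(\varphi-1)^2\,d\omega=O(n^{-4}),\qquad
0\le\int\varphi\log\varphi\,d\omega=O(n^{-4}).
\]
For $z\in\T$, the function $\log|z-\cdot|$ has mean zero and a finite norm in
$L^2(\omega)$ that does not depend on $z$. With the Cauchy--Schwarz inequality
we obtain, uniformly in $t\in I$ and in intervals $J\subset I$,
\begin{gather}
\omega(\T\setminus T(S))=O(n^{-4}),\qquad
\omega(T(J))=\mu(J)+O(n^{-2}),\label{close1}\\
\int K(t,u)\,d\mu(u)=-U(t)+O(n^{-2}),\qquad
\int\log|T'|\,d\mu=\cS(V)+\log2\pi+O(n^{-4}).\label{close2}
\end{gather}

Now let $x\in I^n$, and write $Tx=(T(x_1),\dots,T(x_n))$. Substituting
$\sum_j\delta_{x_j}=\nu+n\mu$ and using \eqref{close2}, we find
\[
\sum_{i\ne j}K(x_i,x_j)=\iint K\,d\nu\,d\nu-\sum_j\log|T'(x_j)|
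-2n\sum_jU(x_j)+n^2\int U\,d\mu+O(1).
\]
By the definition of $K$ and by \eqref{frostman}, this means that
\begin{equation}\label{split}
W_n^V(x)=e^{\Phi(x)}\,e^{-\beta n\sum_j\zeta(x_j)}\,
W_n^{\cir}(Tx)\prod_j|T'(x_j)|,
\end{equation}
where
\[
\Phi(x)=-\beta'n^2\cE_V(\mu)+(\beta'-1)\sum_j\log|T'(x_j)|
-\beta'\iint K\,d\nu\,d\nu+O(1).
\]

Let $G$ be the set of $x\in I^n$ such that $|\nu(J)|\le C_0\log^2n$ for all
intervals $J$, where $C_0$ is a large constant. We have
$\sum_j\log|T'(x_j)|=n\int\log|T'|\,d\mu+\int K(t,t)\,d\nu(t)$. So
\eqref{close2} and Lemma \ref{kernel} show that $|\Phi-\Phi_n|\le r_n$ on $G$,
with
\[
\Phi_n=-\beta'n^2\cE_V(\mu)+(\beta'-1)n(\cS(V)+\log2\pi),\qquad
r_n=Cn^{2/(2+\alpha)}\log^5n .
\]

\emph{Upper bound.} By Proposition \ref{rigid} on the line, $G$ has probability
at least $1/2$. Use $\zeta\ge0$ in \eqref{split} and change variables to
$z=Tx$. This gives
\[
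\cZ_n^V(\beta)\le2\int_GW_n^V\le2e^{\Phi_n+r_n}\cZ_n^{\cir}(\beta).
\]

\emph{Lower bound.} Let $z$ be a sample of the circular ensemble. Each $z_j$ is
uniform on $\T$. By \eqref{close1} and Proposition \ref{rigid} on the circle,
with probability $1-O(1/n)$ we have $z=Tx$ for some $x\in G\cap S^n$. Since
$\zeta=0$ on $S$, the same change of variables gives
\[
\cZ_n^V(\beta)\ge\int_{G\cap S^n}W_n^V\ge\tfrac12e^{\Phi_n-r_n}\cZ_n^{\cir}(\beta).
\]
The two bounds prove Proposition \ref{free}.\qed

\subsection{Large deviations: proof of Theorem \ref{LDP}}

Put $g(b)=b\log b-\ell(1+b)$. Proposition \ref{free}, Dyson's integral
\eqref{ZC} and Stirling's formula \eqref{stirling} give, for every $b>0$,
\begin{equation}\label{expansion}
\log\cZ_n^V(2b)=b\,a_n+n\big(g(b)-\cS(V)\big)+o(n),
\end{equation}
where $a_n$ does not depend on $b$. This also holds for $V=\cir$. The term
$b\,a_n$ cancels in \eqref{laplace}. So, for $t>-1$,
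\begin{equation}\label{Lambda}
\frac1n\log\E\,e^{t\cL^V_{n,\beta}}\longrightarrow
\Lambda(t):=g((1+t)\beta')-(1+t)g(\beta')+t\,\cS(V).
\end{equation}
By \eqref{SH}, $f_0(2b)=g(b)-\cS(H)-b/2$. Hence
$\Lambda(t)=\Lambda_{\beta,H}(t)-t\Delta_{H,V}$ and $\Lambda'(0)=-E_\beta^V$.
The function $\Lambda^*(x)=\sup_{t>-1}(tx-\Lambda(t))$ is then the announced
rate function. It is lower semicontinuous and at least $|x|/2-C$, so it is
good.

We finish with the usual G\"artner--Ellis argument \cite[Section 2.3]{DZ},
written out because \eqref{Lambda} concerns only $t>-1$. By \eqref{gfacts},
$\Lambda$ is strictly convex, $\Lambda'(t)\to-\infty$ as $t\downarrow-1$, and
$\Lambda(t)=x_+t-\frac12\log t+O(1)$ as $t\to\infty$, for some real $x_+$. Thus
$\Lambda'$ maps $(-1,\infty)$ onto $(-\infty,x_+)$, and $\Lambda^*=+\infty$ on
$[x_+,\infty)$.

Write $X_n=n^{-1}\cL^V_{n,\beta}$. For $x\ge\Lambda'(0)$, Chernoff's inequality
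gives $\limsup\frac1n\log\P(X_n\ge x)\le-\Lambda^*(x)$. The same bound holds for
$\P(X_n\le x)$ when $x\le\Lambda'(0)$. A closed set is covered by the half-lines
starting at its nearest points on either side of $\Lambda'(0)$, so the upper
bound of the LDP follows. Since $\Lambda^*(x)>0$ for $x\ne\Lambda'(0)$, we also
get $X_n\to\Lambda'(0)$ in probability.

For the lower bound it suffices to consider points $x=\Lambda'(t)$ with
$t>-1$. Tilt the law of $X_n$ by $e^{ntX_n}$. The limit in \eqref{Lambda}
becomes $\Lambda(t+\cdot)-\Lambda(t)$ near $0$. By the preceding argument,
$X_n\to x$ in probability under the tilted laws. Undoing the tilt, we get for
every $\eta>0$
\[
\liminf\tfrac1n\log\P(|X_n-x|<\eta)\ge\Lambda(t)-tx-|t|\eta
=-\Lambda^*(x)-|t|\eta .
\]
Letting $\eta\to0$ gives the lower bound for open sets.\qed

\subsection{Mod-Gaussian convergence: proof of Theorem \ref{modG}}

Insert \eqref{stirling} in \eqref{ZH}, \eqref{ZL} and \eqref{ZC}. In each case
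the errors sum to $O(\log n)$, and the terms in $b\log b$ sum to $nb\log b$.
The terms in $\log b$ alone cancel on the line and are $O(1)$ on the circle.
Uniformly on compact subsets of $\{\Re b>0\}$, we obtain
\begin{equation}\label{complex}
\log\cZ_n^V(2b)=b\,a_n+n\big(g(b)-\kappa_V\big)+O(\log n),
\end{equation}
where $a_n$ is independent of $b$, $\kappa_H=\frac12-\log2\pi$,
$\kappa_{\cir}=-\log2\pi$ and, with $0\log0=0$,
\[
\kappa_L=1-\log2\pi+\tfrac{\theta-1}2\log(\theta-1)-\tfrac{\theta-2}2\log\theta .
\]

In all cases $\kappa_V=\cS(V)$. We have already seen this for $H$ and $\cir$.
For $L$ with $\theta>1$, compare \eqref{complex} with \eqref{expansion} at two
values of $b$. For $\theta=1$, the density is $\sqrt{(4-t)/t}/(2\pi)$ and
$U(t)-t/2$ is constant on $[0,4]$. Hence
$\cS(L)=-\log2\pi+\frac12(U(4)-U(0))=1-\log2\pi$.

Define $\Lambda$ by the formula in \eqref{Lambda}. By \eqref{laplace} and
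\eqref{complex}, the function $\log\E\,e^{u\cL^V_{n,\beta}}-n\Lambda(u)$ is
holomorphic and $O(\log n)$ on $|u|\le1/2$. It vanishes at $0$, so by the
Schwarz lemma it is $O(|u|\log n)$. Direct differentiation gives
$\Lambda'(0)=-E_\beta^V$, $\Lambda''(0)=\sigma_\beta^2>0$ and
$\Lambda'''(0)=-A_\beta$. Taking $u=zn^{-1/3}$ with $|z|\le n^{1/3}/2$, we get
\[
\log\E\,e^{zn^{-1/3}(\cL^V_{n,\beta}+nE^V_\beta)}
=n^{1/3}\sigma_\beta^2\frac{z^2}2-A_\beta\frac{z^3}6
+O\Big(\frac{|z|^4+|z|\log n}{n^{1/3}}\Big).
\]
The expectation exists for all $\Re z>-1$, and the theorem follows.\qed

\section{Appendix: some properties of the Gamma function}

Uniformly for $m\ge0$ and for $b$ in a compact subset of $\{\Re b>0\}$,
\begin{equation}\label{stirling}
\ell(1+bm)=b(m\log m-m)+m\,b\log b+\tfrac12\log\big(2\pi b(1+m)\big)
+O\Big(\frac1{1+m}\Big).
\end{equation}
For $m\ge1$ this is Stirling's formula, and for $m\le1$ every term is bounded.
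The function $g(b)=b\log b-\ell(1+b)$ satisfies, on $(0,\infty)$,
\begin{equation}\label{gfacts}
\begin{gathered}
g''(b)=\frac1b-\sum_{k\ge1}\frac1{(b+k)^2}>0,\qquad
\lim_{b\downarrow0}g'(b)=-\infty,\\
g(b)=b-\tfrac12\log b+O(1)\quad(b\to\infty).
\end{gathered}
\end{equation}
The inequality comes from comparing the sum with $\int_b^\infty u^{-2}\,du$.
The last estimate is again Stirling's formula.

\end{document}
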